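\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{Polynomial margins for sheared point clouds in linearized optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linearized optimal transport represents a probability measure by its optimal transport maps from one or more reference measures, and a linear classifier is trained on these maps. Guarantees for this method rest on a compatibility condition that general shears violate. We remove this condition for weighted point clouds in every dimension $n\ge2$, and we bound both the margin and the number of references. Classes generated from two templates by arbitrary affine maps of bounded distortion are linearly separable as soon as their shapes are a positive distance apart. In fixed dimension, the inverse margin and the number of references are polynomial in the resolution of the templates, the distortion and the inverse distance. The same holds for nonlinear deformations with a fixed number of parameters. The main tool is a pair of references that detects one prescribed shape.
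\end{abstract}

\section{Introduction}

In many classification tasks each data point is a probability measure on $\RR^n$, usually stored as a weighted point cloud. Images and cytometry measurements are typical examples. A common model takes each class to be the set $\cH\star\mu=\{h_\sharp\mu:h\in\cH\}$ of deformations of a template $\mu$.

Linearized optimal transport (LOT) \cite{wang} fixes a reference measure $\sigma$ and represents a measure $\eta$ by the optimal transport map $T_\sigma^\eta\in L^2(\sigma)$. One wants to know whether the classes can then be separated by a hyperplane, and with what margin. The margin matters because it controls how much training data a linear method needs.

In dimension one, convex families of increasing deformations become convex sets under LOT \cite{park}. In higher dimensions the same argument needs the \emph{compatibility condition} $T_\sigma^{h_\sharp\mu}=h\circ T_\sigma^\mu$. Only shifts and scalings satisfy it for all templates \cite{alr}. Moosm\"uller and Cloninger \cite{mc} proved separability for these maps and their small perturbations. Subspace classifiers built on LOT have also been applied to point sets \cite{pointsets}.

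Khurana, Kannan, Cloninger and Moosm\"uller \cite{kkcm} studied shears, that is, affine maps with symmetric positive definite linear part. They showed that compatibility ties the axes of a shear to the reference and the template. They proposed using several references to handle larger families, and asked how many are needed for a given separation. Their experiments succeed for strong shears with random axes. Their bounds, however, concern deformations that move each template by less than half the distance between the templates. Their route from distance bounds to a hyperplane also uses convexity of the embedded classes, which fails for point clouds. For a Gaussian reference and a triangular template, the average of the maps to two generic shears takes more than three values.

Another line of work obtains affine invariance by changing the embedding, through nonlinear normalizations of a Radon-based transform \cite{bbb,sbk}. We know of no margin bound for LOT itself that covers general shears or rotations.

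This paper makes three contributions.
\begin{enumerate}
\item An elementary estimate shows that two references separate \emph{all} shears of two templates with the same covariance (Section~\ref{sec:shears}).
\item For any point cloud not contained in a line, we construct two references and a linear functional that detects the shape of this cloud (Section~\ref{sec:detector}). Although the functional checks every atom, its strength decays only polynomially with the resolution of the cloud.
\item We deduce our main result, a margin bound for general classes of point clouds in terms of covering numbers (Section~\ref{sec:multi}). For affine deformations it is polynomial. Its exponent has the optimal order among references chosen without the labels.
\end{enumerate}
For example, take two digital images of size and total intensity $M$ that are not collinear and are not affine copies of each other. Their images under all affine maps with singular values in $[1/\kappa,\kappa]$ are separated with margin $(\kappa M)^{-C}$, where $C$ is an absolute constant (Corollary~\ref{cor:images}).

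The construction borrows two ideas. References with widely separated scales produce hierarchical transport, as in \cite{cgs,bgmn}. Perturbing supplies so that their partial sums avoid those of the demands is a classical device for transportation problems \cite{dantzig}; we use it so that exactly one coincidence survives.

\section{Tools from optimal transport}

We write $W_2$ for the quadratic Wasserstein distance and $\sigma\ll\lambda$ for absolute continuity. If $\sigma\ll\lambda$, Brenier's theorem \cite{brenier} gives a unique optimal map $T_\sigma^\eta$, which is the gradient of a convex function.

Let $\sigma$ have compact support and let $\eta=\sum_ip_i\delta_{y_i}$ with $p_i>0$. For a vector $\psi$ put
\[
\phi(x)=\max_i\big(\ip{x}{y_i}-\psi_i\big).
\]
An atom $y_i$ is \emph{active} at $x$ if it attains this maximum. We call $\phi$ a \emph{potential} for $(\sigma,\eta)$ if $\psi$ minimizes $\int\phi\,d\sigma+\sum_ip_i\psi_i$.

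\begin{theorem}[Standard facts \cite{villani,dantzig}]\label{thm:duality}
Potentials exist. A coupling is concentrated on pairs $(x,y_i)$ with $y_i$ active at $x$ if and only if the coupling is optimal and $\phi$ is a potential. If $\sigma\ll\lambda$, then $T_\sigma^\eta=\nabla\phi$ for every potential $\phi$.

If $\sigma$ has finite support, then the support of some optimal coupling is a forest in the bipartite graph of atoms. If all masses of $\sigma$ and $\eta$ are multiples of $\tau$, so are the entries of this coupling.
\end{theorem}

\subsection{Embeddings with several references}

References $\sigma_1,\dots,\sigma_R\ll\lambda$ define the embedding
\[
F(\eta)=R^{-1/2}\big(T_{\sigma_1}^\eta,\dots,T_{\sigma_R}^\eta\big)\in L^2(\sigma_1)\oplus\dots\oplus L^2(\sigma_R).
\]
With this normalization $\|F(\eta)\|^2=\int|y|^2\,d\eta$, so repeating the references gains nothing. Separations in the unnormalized product used in \cite{kkcm} are larger by the factor $\sqrt R$.

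\begin{definition}
The references \emph{separate $\cA$ and $\cB$ with margin $\gamma$} if there is a unit vector $w$ with
\[
\inf_{\eta\in\cA}\ip{w}{F(\eta)}-\sup_{\eta\in\cB}\ip{w}{F(\eta)}\ge\gamma .
\]
\end{definition}

\subsection{Point clouds and their shapes}

The \emph{spread} $s(\eta)$ is the square root of the trace of the covariance of $\eta$. The \emph{standardization} $\hat\eta$ is obtained by shifting and scaling $\eta$ to mean zero and spread one. Since LOT commutes with shifts and positive scalings, we compare measures by the \emph{shape distance}
\[
D(\eta,\eta')=W_2(\hat\eta,\hat\eta').
\]
From now on $n\ge2$, and $M\ge\max(n,3)$ is an integer.

\begin{definition}
The set $\cC_M$ of \emph{clouds of resolution $M$} consists of the finitely supported probability measures $\eta$ on $\RR^n$, other than Dirac masses, such that
\begin{enumerate}
\item all masses are multiples of $1/M$;
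\item distinct atoms of $\hat\eta$ are at least $1/M$ apart;
\item for every line, some atom of $\hat\eta$ is at distance at least $1/M$ from it.
\end{enumerate}
\end{definition}

Such a cloud has at most $M$ atoms, and the atoms of $\hat\eta$ have norm at most $\sqrt M$. General position is not assumed, so pixel grids are allowed.

\begin{lemma}\label{lem:match}
If $\eta,\eta'\in\cC_M$ and $D(\eta,\eta')<\frac12M^{-3/2}$, then there is a bijection between the atoms of $\hat\eta$ and those of $\hat\eta'$ that preserves masses and moves each atom by at most $\sqrt M\,D(\eta,\eta')$.
\end{lemma}
\begin{proof}
Take an optimal coupling with entries in $\frac1M\ZZ$. It moves no mass farther than $\sqrt M\,D(\eta,\eta')<\frac1{2M}$. Hence each atom has exactly one partner.
\end{proof}

\section{Shears of templates with similar covariances}\label{sec:shears}

We begin with a case in which the templates themselves are good references. The proof completes a square, as in Gelbrich's bound \cite{gelbrich}. Let $\cH_{a,b}$ be the set of maps $x\mapsto Ax+v$ with $A$ symmetric, $aI\preceq A\preceq bI$ and $v\in\RR^n$, where $a>0$. Let $\|\cdot\|_*$ be the nuclear norm.

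\begin{proposition}\label{prop:shears}
Let $\mu,\nu\ll\lambda$ have mean zero and covariances $\Sigma_\mu,\Sigma_\nu$. The two references $\mu,\nu$ separate $\cH_{a,b}\star\mu$ and $\cH_{a,b}\star\nu$ with margin
\[
\frac{a\,W_2(\mu,\nu)^2-\frac12(b-a)\|\Sigma_\mu-\Sigma_\nu\|_*}{\sqrt{2\Tr(\Sigma_\mu+\Sigma_\nu)}} .
\]
If $\Sigma_\mu=\Sigma_\nu$, no upper bound on the shears is needed.
\end{proposition}
\begin{proof}
Put $\ell(\eta)=\ip{\mathrm{id}}{T_\mu^\eta}_\mu-\ip{\mathrm{id}}{T_\nu^\eta}_\nu$. As a functional of $F(\eta)$, its norm is the denominator above. It is invariant under shifts. For $\eta=A_\sharp\mu$ we have $T_\mu^\eta=A$, and for some coupling $(X,Y)$ of $\mu$ and $\nu$,
\[
\ell(\eta)=\mathbb E\ip{X}{AX}-\mathbb E\ip{Y}{AX}
=\tfrac12\Tr A(\Sigma_\mu-\Sigma_\nu)+\tfrac12\mathbb E\ip{X-Y}{A(X-Y)} .
\]
The last term is at least $\frac a2W_2(\mu,\nu)^2$. In the same way,
\[
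\ell(A'_\sharp\nu)\le\tfrac12\Tr A'(\Sigma_\mu-\Sigma_\nu)-\tfrac a2W_2(\mu,\nu)^2 .
\]
Subtract and use $\|A-A'\|\le b-a$.
\end{proof}

This argument says nothing about strong shears of templates with different covariances, or about rotations. For these we design the references.

\section{Detecting a shape with two references}\label{sec:detector}

\begin{theorem}[Shape detector]\label{thm:detector}
There is an absolute constant $C$ with the following property. Let $\eta_0\in\cC_M$ have $m$ atoms, and let $0<\delta\le1$ and $\zeta>0$. There are compactly supported references $\sigma_1,\sigma_2\ll\lambda$ and functions $w_j\in L^2(\sigma_j)$ of norm at most one such that
\[
\ell(\eta)=\ip{w_1}{T_{\sigma_1}^\eta}_{\sigma_1}+\ip{w_2}{T_{\sigma_2}^\eta}_{\sigma_2}
\]
satisfies, for every $\eta\in\cC_M$ with at most $m$ atoms,
\begin{enumerate}
\item $\ell(\eta)\ge-\zeta s(\eta)$;
\item $\ell(\eta)\ge4M^{-C}s(\eta)$ if $D(\eta,\eta_0)\le\delta^2M^{-C}$;
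\item $\ell(\eta)\le\zeta s(\eta)$ if $D(\eta,\eta_0)\ge\delta$.
\end{enumerate}
\end{theorem}

The references are built in Appendix~\ref{app:construction}, and the theorem is proved in Appendix~\ref{app:proof}. The mechanism is as follows.

We start from a discrete reference whose atoms, called \emph{sites}, are colored red and blue. The masses are chosen so that the graph of an optimal coupling to a cloud in $\cC_M$ is either connected or splits exactly into the red and blue parts. The positions are chosen so that it splits for clouds very close to $\eta_0$, and never for clouds at shape distance $\delta$ or more.

We then add a small amount of mass, called the \emph{sensor}. In one reference it is taken from a red site, and in the other from a blue site. If the graph is connected, the change is absorbed along its edges, and the sensor has the same destination in both cases. If the graph splits, the sensor goes to a red atom in one case and to a blue atom in the other. The functional $\ell$ measures the difference between these destinations. A single connection between the colors switches it off, so one functional tests all the atoms at once.

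\section{Binary classification with multiple references}\label{sec:multi}

Let $N(\cA,r)$ be the least number of closed $D$-balls of radius $r$, centered in $\cA$, that cover $\cA$.

\begin{theorem}[Margin bound]\label{thm:main}
Let $\cA,\cB\subset\cC_M$ be nonempty, with all spreads in $[s_0,s_1]\subset(0,\infty)$. Suppose that no cloud in $\cB$ has more atoms than any cloud in $\cA$, and that for some $0<\delta\le1$,
\[
D(\eta,\eta')\ge\delta\qquad\text{for all }\eta\in\cA,\ \eta'\in\cB .
\]
Put $N=N(\cA,\delta^2M^{-C})$, with $C$ from Theorem~\ref{thm:detector}. Then there are $2N$ references that separate $\cA$ and $\cB$ with margin
\[
\frac{s_0}{M^{C}N}.
\]
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:detector} at each center of a cover, and add the $N$ functionals. The sum is at least $4M^{-C}s_0-N\zeta s_1$ on $\cA$ and at most $N\zeta s_1$ on $\cB$. For small $\zeta$ the gap is at least $2M^{-C}s_0$. As a functional of $F(\eta)$ with $R=2N$, the sum has norm at most $2N$.
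\end{proof}

If two classes are generated from two templates by injective maps, the condition on the number of atoms holds after possibly exchanging the classes. Below, $C'$ denotes an absolute constant.

\begin{corollary}[Shears and affine maps]\label{cor:affine}
Let $\mu,\nu\in\cC_M$ be standardized and let $\kappa\ge1$. Let $\cH_1,\cH_2$ be any nonempty sets of affine maps whose linear parts have singular values in $[1/\kappa,\kappa]$. Suppose that $\cH_1\star\mu$ and $\cH_2\star\nu$ are at shape distance at least $\delta\in(0,1]$. Then at most $(\kappa M/\delta)^{C'n^2}$ references separate them with margin
\[
\Big(\frac{\delta}{\kappa M}\Big)^{C'n^2}.
\]
\end{corollary}
\begin{proof}
We may assume that $\mu$ has at least as many atoms as $\nu$. Both classes lie in $\cC_{M'}$ with $M'=\lceil\kappa^2\rceil M$, and their spreads lie in $[1/\kappa,\kappa]$. For admissible matrices, $D(A_\sharp\mu,A'_\sharp\mu)\le2\kappa\|A-A'\|$. The volume bound for separated sets of matrices therefore gives $N(\cH_1\star\mu,r)\le(1+4\kappa^2/r)^{n^2}$. Apply Theorem~\ref{thm:main}.
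\end{proof}

For digital images the distance hypothesis is automatic.

\begin{corollary}[Images]\label{cor:images}
Let $\mu,\nu$ be probability measures on $\{1,\dots,M\}^2$ with masses in $\frac1M\ZZ$. Suppose that neither is supported on a line and that $\nu$ is not an affine image of $\mu$. Let $\cH$ consist of all affine maps with singular values in $[1/\kappa,\kappa]$. Then at most $(\kappa M)^{C'}$ references separate $\cH\star\mu$ and $\cH\star\nu$ with margin $(\kappa M)^{-C'}$.
\end{corollary}
\begin{proof}
The spreads of $\mu$ and $\nu$ lie in $[1/M,\sqrt2M]$. A lattice triangle has area at least $\frac12$, so both measures belong to $\cC_{4M^2}$. By Corollary~\ref{cor:affine}, with distortion $2M\kappa$, it suffices to bound the shape distance between the classes from below by an inverse power of $\kappa M$.

Suppose this fails for a large exponent. By Lemma~\ref{lem:match}, there are a mass-preserving bijection $x_i\mapsto x_i'$ between the atoms of $\mu$ and $\nu$ and an affine map $G$ with $|Gx_i-x_i'|<1/(4M^2)$. Let $x_1,x_2,x_3$ be noncollinear. Each $x_i$ satisfies a relation
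\[
k_0x_i=k_1x_1+k_2x_2+k_3x_3,\qquad k_0=k_1+k_2+k_3\ne0,
\]
with integers $|k_j|\le M^2$. Then $k_0x_i'-k_1x_1'-k_2x_2'-k_3x_3'$ is an integer vector of norm less than one, so it vanishes. Thus $\nu$ is an affine image of $\mu$, a contradiction.
\end{proof}

\begin{remark}[Nonlinear families and sample size]
Suppose that $\cA\subset\cC_M$ is the image of a subset of $[0,1]^q$ under a map that is $M$-Lipschitz for $D$. Under the hypotheses of Theorem~\ref{thm:main}, the margin is then at least $s_0(\delta/M)^{C'q}$. Standardized measures have features of norm one, so on such data the perceptron makes $O(\gamma^{-2})$ mistakes at margin $\gamma$ \cite{novikoff}. For fixed $q$ this is polynomial in $M/\delta$.
\end{remark}

The references can be chosen before the labels are known. Let $K\subset\cC_M$ consist of clouds with the same number of atoms. Cover all of $K$ using the detectors for $\delta/2$. Given $\cA,\cB\subset K$ at shape distance $\delta$, add only those detectors whose ball meets $\cA$. For such label-independent references, a power of the covering number cannot be avoided.

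\begin{proposition}\label{prop:lower}
Fix any references and any $2P$ standardized measures. These measures can be divided into two classes of size $P$ for which the margin is at most $2/\sqrt P$.
\end{proposition}
\begin{proof}
Form $P$ pairs and split each pair between the classes by an independent fair coin. The difference of the two mean feature vectors has expected squared norm at most $4/P$. Its norm bounds the margin.
\end{proof}

Let $\mu$ be a cloud that affinely spans $\RR^n$, and put $q=n(n+1)/2-1$. Near the identity, its shears form a smoothly embedded $q$-dimensional family of shapes. For small $\delta$ they include at least $c_\mu\delta^{-q}$ shapes that are $\delta$ apart. So label-independent references cannot guarantee a margin better than $O(\delta^{q/2})$. In this sense the order $n^2$ of the exponent in Corollary~\ref{cor:affine} is optimal.

\begin{remark}[Scope]
Our references are designed for the proof and involve widely separated length scales. We make no claim about Gaussian or other standard references. The bounds deteriorate as $M\to\infty$. Outside the setting of Proposition~\ref{prop:shears}, we do not obtain a polynomial margin for absolutely continuous templates.
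\end{remark}

\begin{thebibliography}{99}

\bibitem{alr} A.~Aldroubi, S.~Li and G.~K. Rohde. Partitioning signal classes using transport transforms for data analysis and machine learning. arXiv:2008.03452, 2020.

\bibitem{bbb} M.~Beckmann, R.~Beinert and J.~Bresch. Max-normalized Radon cumulative distribution transform for limited data classification. arXiv:2411.16282, 2024.

\bibitem{bgmn} D.~P. Bourne, T.~Gallou\"et, Q.~M\'erigot and A.~Natale. Semi-discrete convex order and Laguerre tessellation fitting. arXiv:2606.29913, 2026.

\bibitem{brenier} Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.} 44:375--417, 1991.

\bibitem{cgs} G.~Carlier, A.~Galichon and F.~Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. \emph{SIAM J. Math. Anal.} 41:2554--2576, 2010.

\bibitem{dantzig} G.~B. Dantzig. \emph{Linear Programming and Extensions}. Princeton University Press, 1963.

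\bibitem{gelbrich} M.~Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. \emph{Math. Nachr.} 147:185--203, 1990.

\bibitem{kkcm} V.~Khurana, H.~Kannan, A.~Cloninger and C.~Moosm\"uller. Supervised learning of sheared distributions using linearized optimal transport. arXiv:2201.10590, 2022.

\bibitem{mc} C.~Moosm\"uller and A.~Cloninger. Linear optimal transport embedding: provable Wasserstein classification for certain rigid transformations and perturbations. arXiv:2008.09165, 2020.

\bibitem{novikoff} A.~B.~J. Novikoff. On convergence proofs on perceptrons. In \emph{Proc. Symposium on the Mathematical Theory of Automata}, 615--622, 1962.

\bibitem{park} S.~R. Park, S.~Kolouri, S.~Kundu and G.~K. Rohde. The cumulative distribution transform and linear pattern classification. \emph{Appl. Comput. Harmon. Anal.} 45:616--641, 2018.

\bibitem{pointsets} M.~Shifat-E-Rabbi et al. Linear optimal transport subspaces for point set classification. arXiv:2403.10015, 2024.

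\bibitem{sbk} C.~Sonis, J.~Bresch and G.~Kutyniok. From affine transformations to orthogonal orbits: a Radon-CDT metric on affine classes. arXiv:2611.40043, 2026.

\bibitem{villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{wang} W.~Wang, D.~Slep\v{c}ev, S.~Basu, J.~A. Ozolek and G.~K. Rohde. A linear optimal transportation framework for quantifying and visualizing variations in sets of images. \emph{Int. J. Comput. Vis.} 101:254--269, 2013.

\end{thebibliography}

\appendix

\section{Construction of the references}\label{app:construction}

Fix a standardized cloud $\eta_0=\sum_{i=1}^mp_i\delta_{y_i}\in\cC_M$. We write $X\lesssim Y$ if $X\le M^cY$ for an absolute constant $c$. A \emph{leader} of a finite set at a vector $\theta$ is a point maximizing $\ip\theta\cdot$. Its \emph{lead} is the gap to the next best point.

We use the following fact several times.
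\begin{quote}
(G) Suppose that at most $M$ points, in a space of dimension at most $M$, have mutual distances $\gtrsim1$. Within distance $t\le1$ of any unit vector there is a unit vector $\theta$ with $|\ip{\theta}{y-y'}|\gtrsim t$ for all distinct points $y,y'$.
\end{quote}
To see this, choose a uniform point in the ball of radius $t/2$ about the given vector. A slab of width $h$ has probability $O(Mh/t)$. Take a union bound over the pairs and normalize.

\subsection{Ordering the atoms}

\begin{lemma}\label{lem:tangent}
Let $Y\cup\{y\}$ be a finite planar set whose points have norm $\lesssim1$, and put $g(\theta)=\ip\theta y-\max_{x\in Y}\ip\theta x$. Suppose that $\conv(Y\cup\{y\})$ contains a disc of radius $\gtrsim1$, and that $g(e)\gtrsim1$ for a unit vector $e$. Let $x_0$ be a leader of $Y$ at $e$.

Then the unit vectors with $g\ge0$ form an arc of length less than $\pi$, whose endpoints satisfy $|\det(\bar\theta^+,\bar\theta^-)|\gtrsim1$. Moreover, there is a unit vector $f$ with $g(f)\gtrsim1$ and $\max_{x\in Y}\ip f{x-x_0}\gtrsim1$.
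\end{lemma}
\begin{proof}
The arc consists of the outer normals at the vertex $y$. Its length is $\gtrsim1$ because $g(e)\gtrsim1$ and $g$ has Lipschitz constant $\lesssim1$. Its length is also $\pi$ minus the interior angle at $y$, and the disc forces this angle to be $\gtrsim1$. This gives the determinant bound.

Both numbers $\ip{\bar\theta^\pm}{y-x_0}$ are nonnegative, and $|y-x_0|\gtrsim1$. So for one endpoint $\bar\theta$,
\[
\max_{x\in Y}\ip{\bar\theta}{x-x_0}=\ip{\bar\theta}{y-x_0}\gtrsim1 .
\]
Since $g$ is concave and positively homogeneous, $g(\bar\theta+te)\ge tg(e)$. Take for $f$ the normalization of $\bar\theta+te$, with $t$ a sufficiently small inverse power of $M$.
\end{proof}

\begin{lemma}\label{lem:order}
There are a plane $\Pi$ through the origin, a unit vector $e\in\Pi$ and a numbering of the atoms such that $\ip e{y_{k+1}-y_k}\gtrsim1$ for all $k$, and the projection of the triangle $y_1y_2y_3$ onto $\Pi$ contains a disc of radius $\gtrsim1$.
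\end{lemma}
\begin{proof}
By (G), choose a unit vector $e_0$ along which all gaps between atoms are $\gtrsim1$. Choose atoms $x$, $x+a$, $x+b$, the last at distance at least $1/M$ from the line through the first two. The vector $v=\ip{e_0}ab-\ip{e_0}ba$ is orthogonal to $e_0$, and $|v|\gtrsim1$. Let $\Pi$ be the span of $e_0$ and $v$. The projected triangle has area $|v|/2$, and the projected atoms have mutual distances $\gtrsim1$. We now work with the projected atoms.

Let $y$ be their leader at $e_0$, and let $Y$ consist of the others. Lemma~\ref{lem:tangent} gives a vector $f$. Along the short arc from $e_0$ to $f$ we have $g\gtrsim1$, and the leader of $Y$ changes. So at some $e_*$ on this arc, $Y$ has two leaders.

By (G), choose $e'$ within $t$ of $e_*$ with all gaps $\gtrsim t$, where $t$ is a sufficiently small inverse power of $M$. In the direction $e'$, the point $y$ is still ahead by at least $g(e_*)/2$. The heights of the second and third points differ by at most $2\sqrt M\,t$, while their distance is $\gtrsim1$. These three points therefore span a triangle of area $\gtrsim1$. Put $e=-e'$ and number the atoms by increasing $\ip e\cdot$.
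\end{proof}

Let $S$ be the unit circle of $\Pi$, and put
\[
Y_k=\{y_1,\dots,y_k\},\qquad H_k(z)=\max_{i\le k}\ip z{y_i},\qquad g_k(z)=\ip z{y_k}-H_{k-1}(z).
\]
For $k\ge3$, apply Lemma~\ref{lem:tangent} to the projections of $y_k$ and $Y_{k-1}$, and perturb the resulting vector using (G). We obtain a number $\beta\gtrsim1$, with $\beta\le1/(4M)$, for which the following hold.
\begin{itemize}
\item The gaps and the radius in Lemma~\ref{lem:order} are at least $\beta$.
\item The arc $I_k=\{\theta\in S:g_k(\theta)\ge0\}$ is shorter than $\pi$, and its endpoints satisfy $|\det(\bar\theta_k^+,\bar\theta_k^-)|\ge\beta$.
\item There is $f_k\in I_k$ with $g_k(f_k)\ge\beta$ at which $Y_{k-1}$ has a leader $y_{j(k)}$, with $j(k)<k-1$ and lead at least $\beta$.
\end{itemize}
Also $g_k(e)\ge\beta$, and at $e$ the leader of $Y_{k-1}$ is $y_{k-1}$, with lead at least $\beta$.

Set
\[
\rho=\delta M^{-C_1},
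\]
where $C_1$ is a large absolute constant. Constants hidden in $\lesssim$ will not depend on $C_1$. By (G), choose $\theta_k^\pm\in I_k$ within $\rho$ of $\bar\theta_k^\pm$ along which all gaps between atoms are $\gtrsim\rho$. In particular $g_k(\theta_k^\pm)\gtrsim\rho$. For large $C_1$, both $e$ and $f_k$ lie between $\theta_k^-$ and $\theta_k^+$ in $I_k$.

\subsection{Colors}

Color $y_1$ red. For $2\le k<m$, give $y_k$ the color opposite to that of $y_{j(k+1)}$. Thus $y_2$ is blue. Give $y_m$ the color opposite to that of the leader of $Y_{m-1}$ at $\theta_m^+$. For every $k\ge3$, the leaders of $Y_{k-1}$ at $e$ and at $f_k$ then have different colors.

\begin{lemma}\label{lem:colors}
For $k\ge3$, at most one of the two directions $\theta_k^\pm$ has a leader in $Y_{k-1}$ of the same color as $y_k$.
\end{lemma}
\begin{proof}
At stage $k$, give each direction in $S$ at which $Y_k$ has a unique leader the color of that leader. We claim that no four directions in cyclic order have alternating colors. This is clear at stage $2$.

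Passing to stage $k$ gives the interior of $I_k$ a single color and changes nothing outside $I_k$. An alternating quadruple at stage $k$ therefore has at most one member in $I_k$. Replace that member, if there is one, by whichever of $e,f_k$ had the same color at stage $k-1$. The result is an alternating quadruple at stage $k-1$. The claim follows by induction.

The lemma holds for $k=m$ by definition. Suppose that it fails for some $k<m$. At stage $k-1$, both $\theta_k^\pm$ have the color of $y_k$. One of $e,f_k$ has the other color and lies between them. The direction $f_{k+1}$ lies outside $I_k$ and also has the other color. This contradicts the claim.
\end{proof}

For each $k\ge3$ we choose the following directions. Leaders are taken in $Y_{k-1}$.
\begin{itemize}
\item The \emph{link direction} $t_k$ is the one of $\theta_k^\pm$ whose leader has the color of $y_k$, if there is one. Otherwise it is the one of $e,f_k$ with this property.
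\item The direction $a_k$ is the one of $e,f_k$ whose leader has the color opposite to $y_k$. Call this leader $y_{v(k)}$.
\item The \emph{test directions} are those of $\theta_k^\pm$ that differ from $t_k$, the vector $a_k$, and the vectors $a_k+\beta^3\epsilon_l$, where $\epsilon_1,\dots,\epsilon_n$ is the standard basis. At the last $n+1$ vectors the leader is $y_{v(k)}$, with lead at least $\beta/2$.
\end{itemize}
By Lemma~\ref{lem:colors}, the leader at every test direction has the color opposite to $y_k$.

Around each test direction $\theta$ choose a \emph{bundle} of vectors $\theta\pm\xi_j$, $1\le j\le nM^2$, with $|\xi_j|\le\rho^2$. Choose them generically, so that any $n$ of the $\theta+\xi_j$ are linearly independent, and likewise any $n$ of the $\theta-\xi_j$. On a bundle the leader is the same as at its center. Both the lead and $g_k$ are $\gtrsim\rho$ there.

\subsection{Sites and masses}

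Let $u=(y_2-y_1)/|y_2-y_1|$, and let $b_1,\dots,b_{n-1}$ be an orthonormal basis of $u^\perp$. Each site has a level, a coordinate $z$, a color and a nominal mass, as listed below. In the last two rows, $\theta$ runs through all vectors in all bundles of level $k$.

\begin{center}
\begin{tabular}{lllll}
\hline
Level & Site & Coordinate $z$ & Color & Nominal mass\\
\hline
$1$ & red root & $-u$ & red & $p_1$\\
$1$ & blue root & $u$ & blue & $p_2$\\
$2$ & base sites & $\rho u\pm b_l$ & blue & $0$\\
$k\ge3$ & main site & $2a_k/g_k(a_k)$ & that of $y_k$ & $p_k-1/(2M)$\\
$k\ge3$ & link site & $t_k/g_k(t_k)$ & that of $y_k$ & $1/(2M)$\\
$k\ge3$ & outer sites & $(1+\rho)\theta/g_k(\theta)$ & that of $y_k$ & $0$\\
$k\ge3$ & inner sites & $(1-\rho)\theta/g_k(\theta)$ & opposite to $y_k$ & $0$\\
\hline
\end{tabular}
\end{center}

A site of level $k$ and coordinate $z$ is placed at $\Lambda^{k-1}z$, where $\Lambda$ will be large. For generic bundles and large $\Lambda$ these points are distinct. All coordinates have norm $\lesssim1/\rho$. The number $L$ of sites satisfies $L\lesssim1$, uniformly in $\delta$.

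Put $\tau=1/(8ML^2)$. Give each red site other than the root an \emph{excess} mass $\tau$, and each blue site other than the root an excess $L\tau$. Subtract from each root the total excess of its color. The sum of all excesses is at most $1/(8M)$. We obtain a probability measure $\sigma_0$ whose masses are positive multiples of $\tau$.

\begin{lemma}\label{lem:isolation}
The only nonempty proper sets of sites whose mass lies in $\frac1M\ZZ$ are the set of all red sites and the set of all blue sites.
\end{lemma}
\begin{proof}
By passing to the complement, assume that the set omits the blue root. Its nominal mass lies in $\frac1{2M}\ZZ$ and differs from its actual mass by at most $1/(8M)$. So the difference must vanish.

If the set also omits the red root, the difference is positive. Otherwise it equals $(jL-i)\tau$, where $j$ counts the blue sites included and $i<L$ counts the red sites omitted. This vanishes only if $i=j=0$.
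\end{proof}

Finally, let $\omega$ be the uniform probability measure on the segment $[-u,u]$. This is the sensor. Define
\[
\sigma_{\mathrm r}=\sigma_0+\tfrac\tau2(\omega-\delta_{-u}),\qquad
\sigma_{\mathrm b}=\sigma_0+\tfrac\tau2(\omega-\delta_{u}).
\]
The references in Theorem~\ref{thm:detector} are mollifications of these two measures.

\section{Proof of the detection theorem}\label{app:proof}

Let $\cK$ be the compact set of standardized clouds in $\cC_M$ with at most $m$ atoms. For $\eta\in\cK$, let $\phi_{\mathrm r}$ and $\phi_{\mathrm b}$ be potentials for $(\sigma_{\mathrm r},\eta)$ and $(\sigma_{\mathrm b},\eta)$, and put
\[
B=\frac{\phi_{\mathrm b}(u)-\phi_{\mathrm b}(-u)}2-\frac{\phi_{\mathrm r}(u)-\phi_{\mathrm r}(-u)}2 .
\]
Statements about $B$ are meant for every choice of the two potentials. We say that $\eta$ \emph{respects the colors} if, in some optimal coupling of $\sigma_0$ and $\eta$, no atom of $\eta$ receives mass from sites of both colors.

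\subsection{Reading the sensor}

\begin{lemma}\label{lem:zero}
We always have $B\ge0$. If $\eta$ does not respect the colors, then $B=0$.
\end{lemma}
\begin{proof}
Use each of the two potentials as a competitor in the other's minimization problem. Adding the inequalities gives $\int(\phi_{\mathrm r}-\phi_{\mathrm b})\,d(\sigma_{\mathrm r}-\sigma_{\mathrm b})\le0$. Since $\sigma_{\mathrm r}-\sigma_{\mathrm b}=\frac\tau2(\delta_u-\delta_{-u})$, this says that $B\ge0$.

Suppose that $\eta$ does not respect the colors. Take an optimal coupling of $\sigma_0$ and $\eta$ supported on a forest, and a potential $\phi_0$. The sites of each component have total mass in $\frac1M\ZZ$. By Lemma~\ref{lem:isolation} the forest must be a spanning tree. Each of its edges carries mass at least $\tau$.

To transport $\sigma_{\mathrm r}$ or $\sigma_{\mathrm b}$, send each point of the sensor to an atom that is active there for $\phi_0$. The atoms gain $\tau/2$ in total, and one root loses $\tau/2$. Restoring the marginals along the tree changes the mass on each edge by at most $\tau/2$, so every edge keeps positive mass. The resulting coupling uses only active pairs for $\phi_0$ and is therefore optimal.

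Every potential for the new problem makes all edges of the tree active. This determines $\psi$ up to a constant. Hence $\phi_{\mathrm r}$ and $\phi_{\mathrm b}$ differ from $\phi_0$ by constants, and $B=0$.
\end{proof}

For points $y_1',\dots,y_m'$, we define $Y_k'$, $H_k'$ and $g_k'$ as we did for $y_1,\dots,y_m$.

\begin{lemma}\label{lem:near}
There is an absolute constant $C_2$ such that, for all large $\Lambda$, every $\eta\in\cK$ with $D(\eta,\eta_0)\le\rho^2M^{-C_2}$ has $B\ge1/(2M)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:match}, $\eta=\sum_ip_i\delta_{y_i'}$ with $|y_i'-y_i|\le\sqrt M\rho^2M^{-C_2}$. For large $C_2$ this has three consequences.
\begin{itemize}
\item At each coordinate $z$ of level $k\ge3$, the leader of $Y'_{k-1}$ is unique and has the same index as that of $Y_{k-1}$. Also $|g_k'(z)-g_k(z)|\le\rho/4$.
\item At each base site, $\ip z{y_2'-y_1'}>0$.
\item The number $h=\ip u{y_2'-y_1'}$ is at least $1/(2M)$.
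\end{itemize}

Put $\psi_1=0$. Put $\psi_2=h$ for $\sigma_{\mathrm r}$, and $\psi_2=-h$ for $\sigma_{\mathrm b}$. For $k\ge3$, let $z$ be the coordinate of the link site and let $y_i'$ be the leader of $Y'_{k-1}$ at $z$. Put
\[
\psi_k=\psi_i+\Lambda^{k-1}c_k,\qquad c_k=g_k'(z)\in[1-\rho/4,\,1+\rho/4].
\]
Then $\psi_k/\Lambda^{k-1}\to c_k$ as $\Lambda\to\infty$, uniformly in $\eta$. At a site of level $k\ge3$ with coordinate $z$, the scores $\ip z{y_j'}-\psi_j/\Lambda^{k-1}$ tend to $\ip z{y_j'}$ for $j<k$, to $\ip z{y_k'}-c_k$ for $j=k$, and to $-\infty$ for $j>k$.

The values of $g_k$ at the inner, outer and main sites are $1-\rho$, $1+\rho$ and $2$. So for large $\Lambda$, the atom $y_k'$ is active at the main and outer sites, the leader of $Y'_{k-1}$ is active at each inner site, and both $y_k'$ and the leader are active at the link site. Similarly $y_2'$ is active at the base sites and the blue root, and $y_1'$ is active at the red root. In each case the atom has the color of the site. On the whole sensor, $y_1'$ is active in the case of $\sigma_{\mathrm r}$, and $y_2'$ in the case of $\sigma_{\mathrm b}$.

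We build a coupling on these active pairs. Send the roots to $y_1'$ and $y_2'$, and send the sensor to the same atom as the root that paid for it. Send the nominal masses of level $k\ge3$ to $y_k'$. Then add the excesses one at a time, each to an atom listed above as active at its site. When an excess arrives at $y_k'$ with $k\ge3$, divert the same amount of the level-$k$ link site from $y_k'$ to its leader, and repeat. This ends at $y_1'$ or $y_2'$, according to color, where the excesses make up the deficits of the roots. Each link site diverts at most $1/(8M)$ of its nominal mass $1/(2M)$. So we obtain a coupling, and it is optimal.

By Theorem~\ref{thm:duality}, every $\phi_{\mathrm r}$ has $y_1'$ active on the whole sensor, and every $\phi_{\mathrm b}$ has $y_2'$ active there. Thus $B=h$.
\end{proof}

\subsection{Respecting the colors determines the shape}

\begin{lemma}\label{lem:rigid}
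If $C_1$ is large enough, then for all large $\Lambda$, every $\eta\in\cK$ that respects the colors has $D(\eta,\eta_0)<\delta$.
\end{lemma}
\begin{proof}
Suppose that there are counterexamples along a sequence $\Lambda\to\infty$. For each, fix a color-respecting optimal coupling from $\sigma_0$ and a potential with $\min_i\psi_i=0$. Pass to a subsequence on which the number of atoms, their masses and the support graph of the coupling are constant, and the atoms converge. The limit $\eta\in\cK$ has distinct atoms, and $D(\eta,\eta_0)\ge\delta$. We show that $D(\eta,\eta_0)\lesssim\rho$, which is a contradiction for large $C_1$.

\medskip\noindent\emph{Step 1: the limiting assignment rule.}
Give each atom the color of the sites that send mass to it. Define its level as the lowest level of such a site. If atom $i$ is active at $x$, comparison with an atom having $\psi=0$ gives $0\le\psi_i\le2\sqrt M|x|$. So, after passing to a further subsequence, each atom of level $k$ has a finite \emph{price} $\lim\psi_i/\Lambda^{k-1}\ge0$.

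Dividing the activity inequalities by $\Lambda^{k-1}$ and taking limits gives the following rule.
\begin{quote}
A site of level $k$ and coordinate $z$ sends mass only to atoms with the highest score among the atoms of level at most $k$. The score of $y'$ is $\ip z{y'}$ if its level is below $k$, and $\ip z{y'}$ minus its price if its level is $k$.
\end{quote}

\noindent\emph{Step 2: counting atoms.}
Call a vector \emph{good} if it is not orthogonal to the difference of any two atoms of $\eta$. In a bundle, at most $2(n-1)\binom m2<nM^2$ indices $j$ have a vector $\theta\pm\xi_j$ that is not good. So each bundle contains a pair $\theta\pm\xi$ of good vectors.

Suppose that no atom has level $k$, for some $k\ge3$. Then the inner and outer sites of a good vector send their mass to the same atom. This is impossible, since their colors differ. The two roots show that at least two atoms have level $1$. There are at most $m$ atoms in all. Hence they consist of a red atom $y_1'$ and a blue atom $y_2'$ of level $1$, and exactly one atom $y_k'$ of each level $k\ge3$. Let $c_k$ be the price of $y_k'$.

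\medskip\noindent\emph{Step 3: the relations imposed by the sites.}
Let $\theta$ be a good bundle vector of level $k$. One of its two sites goes to $y_k'$, and the other goes to the unique leader of $Y'_{k-1}$. If the inner site went to $y_k'$, the rule would give
\[
(1+\rho)g_k'(\theta)\le c_kg_k(\theta)\le(1-\rho)g_k'(\theta).
\]
As $c_k\ge0$, this forces $g_k'(\theta)=0$, which goodness excludes. Therefore the outer site goes to $y_k'$, and
\begin{equation}\label{eq:test}
0<(1-\rho)g_k'(\theta)\le c_kg_k(\theta)\le(1+\rho)g_k'(\theta).
\end{equation}

Apply this to a good pair $a_k\pm\xi$. Between these vectors $g_k$ is linear and $g_k'$ is concave, so
\begin{equation}\label{eq:price}
0<c_kg_k(a_k)\le(1+\rho)g_k'(a_k).
\end{equation}
Hence $g_k'>c_k$ at the main site, and all the mass of that site goes to $y_k'$. The mass of $y_k'$ is thus at least $p_k-1/(2M)$. Being a multiple of $1/M$, it is at least $p_k$. The roots give the same conclusion for $k=1,2$. The masses sum to one, so $y_k'$ has mass exactly $p_k$ for every $k$.

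The sites of level at least $k$ supply all the mass of $y_k',\dots,y_m'$. They therefore send at most $1/(8M)$ to $Y'_{k-1}$. So the link site of level $k$ sends some mass to $y_k'$. It also sends some mass to $Y'_{k-1}$, because the main and link sites together have mass greater than $p_k$. The rule gives
\begin{equation}\label{eq:link}
g_k'(t_k)=c_kg_k(t_k).
\end{equation}

The base sites are blue and go to $y_2'$. Thus $|\ip{b_l}{y_2'-y_1'}|\le\rho\ip u{y_2'-y_1'}$ for all $l$. Since $y_1'\ne y_2'$, the right side is positive.

These relations are unchanged if we shift either cloud, or scale the $y_i'$ and the prices by a common positive factor. Shift the $y_i$ so that the disc in Lemma~\ref{lem:order} is centered at the origin. Then $H_3\ge\beta$ on $S$. Shift and scale the $y_i'$ so that $y_1'=y_1$ and $\ip u{y_2'-y_1'}=|y_2-y_1|$. Then
\begin{equation}\label{eq:base}
|y_2'-y_2|\lesssim\rho .
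\end{equation}
Ratios of distances between atoms of a cloud in $\cC_M$ are $\lesssim1$, so $|y_i'|\lesssim1$ for all $i$. By \eqref{eq:price}, $c_k\lesssim1$.

Moving from a good vector to the center of its bundle in \eqref{eq:test}, we get
\begin{equation}\label{eq:center}
|g_k'(\theta)-c_kg_k(\theta)|\lesssim\rho\qquad\text{for every test direction $\theta$ of level $k$.}
\end{equation}
Each of $\theta_k^\pm$ is a test direction or the link direction. It lies within $\rho$ of $\bar\theta_k^\pm$, where $g_k$ vanishes. So \eqref{eq:link} and \eqref{eq:center} give
\begin{equation}\label{eq:tangents}
|g_k'(\bar\theta_k^\pm)|\lesssim\rho .
\end{equation}

\noindent\emph{Step 4: stability in the plane.}
We must show that errors add up from level to level and are not multiplied. Fix $Q\lesssim1$ such that the left sides of \eqref{eq:base} and \eqref{eq:tangents} are at most $Q\beta\rho$. Put $E_k=kQ\rho$. We claim that
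\begin{equation}\label{eq:sandwich}
|H_k'-H_k|\le E_k\,H_{\max(k,3)}\quad\text{on }S,\qquad 2\le k\le m .
\end{equation}
The case $k=2$ follows from \eqref{eq:base}. Let $k\ge3$ and assume the claim for $k-1$, so that $|H_{k-1}'-H_{k-1}|\le E_{k-1}H_k$ on $S$.

At $\theta=\bar\theta_k^\pm$ we have $\ip\theta{y_k}=H_{k-1}(\theta)=H_k(\theta)\ge\beta$. Hence
\begin{equation}\label{eq:vertex}
|\ip\theta{y_k'-y_k}|\le|g_k'(\theta)|+|H'_{k-1}(\theta)-H_{k-1}(\theta)|\le E_k\ip\theta{y_k}.
\end{equation}
Every $\theta\in I_k$ is a nonnegative combination of $\bar\theta_k^+$ and $\bar\theta_k^-$. So $|\ip\theta{y_k'-y_k}|\le E_k\ip\theta{y_k}$ on all of $I_k$. This gives $H_k'\ge(1-E_k)H_k$ on $I_k$. Outside $I_k$ we have $H_k=H_{k-1}$, and the same bound follows from $H_k'\ge H_{k-1}'$.

Let $P_\Pi$ be the orthogonal projection onto $\Pi$. By \eqref{eq:vertex} and the determinant bound,
\begin{equation}\label{eq:plane}
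|P_\Pi(y_k'-y_k)|\lesssim E_k\lesssim\rho .
\end{equation}
Put $x=P_\Pi y_k'/(1+E_k)$. By \eqref{eq:vertex}, $x$ lies in the angle of the polygon $\conv(P_\Pi Y_k)$ at its vertex $P_\Pi y_k$. For large $C_1$ it is within $\beta$ of this vertex. Both edges at the vertex descend by at least $\beta$ in the direction $e$. So $x$ lies in the triangle they span, and hence in the polygon. Thus $\ip\theta{y_k'}\le(1+E_k)H_k(\theta)$ on $S$. The induction hypothesis gives the same upper bound for $H'_{k-1}$. This proves \eqref{eq:sandwich}, and with it \eqref{eq:plane} for every $k$.

\medskip\noindent\emph{Step 5: the remaining coordinates.}
Put $\Delta_k=y_k'-y_k$. Suppose that $|\Delta_i|\le\beta/8$ for all $i<k$, and write $v=v(k)$. Then $y_v'$ is the leader of $Y'_{k-1}$ at $a_k$ and at every $a_k+\beta^3\epsilon_l$. Applying \eqref{eq:center} to these $n+1$ vectors and taking differences gives
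\[
|(y_k'-y_v')-c_k(y_k-y_v)|\lesssim\rho .
\]
Take the inner product with $e\in\Pi$. Since $\ip e{y_k-y_v}\ge\beta$, the planar bound \eqref{eq:plane} gives $|c_k-1|\lesssim\rho$. Hence $|\Delta_k-\Delta_v|\le Q'\rho$, where $Q'\lesssim1$ is independent of $k$. Enlarge $Q'$ so that also $|\Delta_2|\le Q'\rho$.

For large $C_1$ we have $mQ'\rho\le\beta/8$, and induction gives $|\Delta_k|\le kQ'\rho$ for all $k$. The masses agree. So a shifted and scaled copy of $\eta$ is within $mQ'\rho$ of $\eta_0$ in $W_2$. Standardizing that copy at most doubles the distance. Thus $D(\eta,\eta_0)\lesssim\rho$, as required.
\end{proof}

\subsection{Absolutely continuous references}

\begin{proof}[Proof of Theorem~\ref{thm:detector}]
We may assume that $\eta_0$ is standardized. Fix $C_1$, $C_2$ and $\Lambda$ as in Lemmas~\ref{lem:near} and~\ref{lem:rigid}. Together with Lemma~\ref{lem:zero}, they show that on $\cK$,
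\begin{equation}\label{eq:summary}
\begin{gathered}
B\ge0,\qquad B=0\ \text{ if }D(\eta,\eta_0)\ge\delta,\\
B\ge\tfrac1{2M}\ \text{ if }D(\eta,\eta_0)\le\delta^2M^{-2C_1-C_2}.
\end{gathered}
\end{equation}

Let $\chi_\varepsilon$ be a smooth probability density supported in the ball of radius $\varepsilon$. Put
\[
\sigma_1=\sigma_{\mathrm r}*\chi_\varepsilon,\qquad \sigma_2=\sigma_{\mathrm b}*\chi_\varepsilon,\qquad
w_j=(-1)^j\sqrt{\tau/2}\;\frac{d(\omega*\chi_\varepsilon)}{d\sigma_j}\;u .
\]
The density ratio is at most $2/\tau$ and has $\sigma_j$-integral one, so $\|w_j\|_{\sigma_j}\le1$. If $\phi_j$ is a potential for $(\sigma_j,\eta)$, then integration along the segment gives
\[
\int\ip u{T_{\sigma_j}^\eta}\,d(\omega*\chi_\varepsilon)=\int\frac{\phi_j(x+u)-\phi_j(x-u)}2\,\chi_\varepsilon(x)\,dx .
\]

Consider any sequence $\varepsilon\to0$ and any sequence of clouds in $\cK$ converging to $\eta$. The references have uniformly bounded supports, so the vectors $\psi$ normalized by $\min_i\psi_i=0$ are bounded. Along a subsequence they converge, and by continuity of the dual objective the limits define potentials for $(\sigma_{\mathrm r},\eta)$ and $(\sigma_{\mathrm b},\eta)$. Along this subsequence, $\sqrt{2/\tau}\,\ell$ converges to a value of $B$ at $\eta$.

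The three sets on which \eqref{eq:summary} is asserted are compact. It follows that, for small $\varepsilon$, the function $\sqrt{2/\tau}\,\ell$ satisfies \eqref{eq:summary} up to an arbitrarily small uniform error. Since $\tau\gtrsim1$, this proves the theorem for standardized $\eta$, with a suitable absolute constant $C$.

Finally, $\int w_1\,d\sigma_1+\int w_2\,d\sigma_2=0$, so $\ell$ is invariant under shifts. Optimal maps commute with positive scalings of the target. Therefore $\ell(\eta)=s(\eta)\,\ell(\hat\eta)$, which gives the general case.
\end{proof}

\end{document}
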